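# Corrupt Bandits with Private Sessions: One Pooled Bit Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bernoulli bandits in which each user stays for $m$ rounds and the user's entire reward sequence must remain $\epsilon$-locally private. When each user sends one report, we determine the optimal constant in front of $\log T$ in the regret, over all algorithms and all corruption schemes. For $\epsilon\le\log 2$, an optimal scheme is a group test: show an arm $k$ times and apply randomized response to the OR, or the AND, of the rewards. For $\epsilon\le 1/40$, this scheme remains exactly optimal even if the user and the learner may communicate after every round. Neither threshold depends on $m$ or on the means. Compared with randomizing each reward separately, which protects only single rewards, pooling divides the regret by a factor of order $\min\{m,1/\mu_1\}$ when the best mean $\mu_1$ is small. We also show that $\log 2$ is the largest privacy level at which one randomized bit maximizes the KL divergence for every pair of distributions.

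**Keywords:** multi-armed bandits, corrupted feedback, local privacy, randomized response, group testing

## 1. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among $K$ arms and tries to collect as much reward as the best arm would. In the *corrupt bandits* of Gajane, Urvoy and Kaufmann (2018), the learner sees only a randomized version of the rewards. Their main application is a recommender system whose users flip each click with a known probability, following Warner (1965). They find the optimal logarithmic regret for such feedback.

Their privacy requirement (Definition 2 of that article) asks that any two reward *sequences* produce nearly the same feedback. Flipping each reward at level $\epsilon$ meets this requirement for sequences of length one. For a user who stays $m$ rounds, it gives only level $m\epsilon$. This leads to our question: *which corruption of a whole reward sequence minimizes the regret, and what is that regret?*

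The user could report a noisy count, a majority vote, or any other private summary. We prove that for $\epsilon\le\log2$ nothing beats a randomized answer to one of two questions: "did you click on any of these $k$ displays?" and "did you click on all of them?" The gain over separate randomization can be large. With click rates of at most $1\%$ and sessions of 50 rounds, the asymptotic regret is at least 16 times smaller, and the whole session is protected.

Pooling goes back to Dorfman (1943). It is known to improve prevalence estimates when tests are noisy (Tu et al., 1995), and it has been combined with randomized response in surveys (Kim and Heo, 2013). In those works the pooled test is given in advance. Here it comes out of an optimization over all private mechanisms.

Protecting all the samples of one person is now called *user-level* local privacy. Acharya et al. (2023), Kent et al. (2024) and Zhao et al. (2024) obtain estimation rates in this model, and the first of these uses randomized thresholds of a count. Huang et al. (2023) give lower bounds for federated contextual bandits. Basu et al. (2019) and Ren et al. (2020) treat locally private bandits with one reward per user. These results concern orders of magnitude. To our knowledge, neither the exact regret constant nor the optimal scheme was known for private sessions.

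Section 2 defines the problem. Section 3 gives the lower bounds and Section 4 a matching algorithm. Section 5 identifies the optimal scheme, and Section 6 illustrates the gain. The proofs are in Section 7 and the appendices.

## 2. The Corrupt Bandit Problem with Sessions

There are $K\ge2$ arms with independent Bernoulli rewards of means $\mu_1,\dots,\mu_K\in(0,1)$. The best arm is unique, and we call it arm 1. With $\Delta_a=\mu_1-\mu_a$ and $N_a(T)$ the number of pulls of arm $a$ in $T$ rounds,
$$\operatorname{Regret}_T=\sum_{a=2}^K\Delta_a\,\mathbb E[N_a(T)].$$

Time is divided into sessions of $m$ rounds, each with a new user. The learner chooses the arms and the corruption scheme from past feedback, and never sees the rewards. Messages take values in finite alphabets of any size. We distinguish two kinds of algorithm.

- A **one-report** algorithm chooses the $m$ arms at the start of a session and receives one message at its end.
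- An **interactive** algorithm may receive a message after every round and use it to choose the next arm. The message may depend on everything the user has seen so far.

A mechanism $\mathcal M$ is $\epsilon$-private if $\mathcal M(z\mid r)\le e^\epsilon\mathcal M(z\mid r')$ for all outputs $z$ and all inputs $r,r'$.

**Definition 1.** An algorithm is *$\epsilon$-private* if, given the earlier sessions and the learner's own randomness, the transcript of each session is an $\epsilon$-private mechanism of that session's reward sequence in $\{0,1\}^m$.

**Randomized response.** Fix $\epsilon>0$, and put $\gamma=e^\epsilon-1$ and $\theta=\gamma/(2+\gamma)=\tanh(\epsilon/2)$. Randomized response on $L$ labels returns the true label with probability $(1+\gamma)/(L+\gamma)$ and each other label with probability $1/(L+\gamma)$. For $L=2$, its corruption function is $g(u)=(1-\theta)/2+\theta u$. With $d$ the Bernoulli KL divergence, define
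$$d_\epsilon(p,q):=d(g(p),g(q))=4\theta^2\int_p^q(u-p)\,\omega(u)\,du,\qquad \omega(u):=\frac1{1-\theta^2(2u-1)^2}.\tag{1}$$
Then $d_\epsilon(1-p,1-q)=d_\epsilon(p,q)$, and
$$2\theta^2(q-p)^2\le d_\epsilon(p,q)\le\frac{2\theta^2(q-p)^2}{1-\theta^2}.\tag{2}$$
When each reward is randomized separately, the optimal regret is asymptotic to $\sum_{a\ge2}\Delta_a\log T/d_\epsilon(\mu_a,\mu_1)$ (Gajane et al., 2018).

**Designs and pools.** A *design* $\tau$ consists of a size $k_\tau\in\{1,\dots,m\}$ and a partition of $\{0,\dots,k_\tau\}$ into at least two intervals. The user counts the successes in $k_\tau$ pulls of one arm and applies randomized response to the label of the interval containing the count. Let $p_{\tau,x}$ be the law of the report when the arm has mean $x$, and let $D_\tau(x,y)=\mathrm{KL}(p_{\tau,x},p_{\tau,y})$.

A *pool* is a design whose label is the OR or the AND of the rewards. The best information per pull is
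$$I(x,y):=\max_\tau\frac{D_\tau(x,y)}{k_\tau}$$
among all designs, and
$$J(x,y):=\max_{1\le k\le m}\ \frac1k\max\Big\{d_\epsilon\big((1-x)^k,(1-y)^k\big),\ d_\epsilon\big(x^k,y^k\big)\Big\}$$
among pools. Clearly $d_\epsilon\le J\le I$, with equality when $m=1$.

## 3. Lower Bounds on the Regret with Private Sessions

As in Lai and Robbins (1985), an algorithm is *uniformly efficient* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every instance.

**Theorem 1.** *For all $\epsilon$ and $m$, every uniformly efficient $\epsilon$-private one-report algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\operatorname{Regret}_T}{\log T}\ge\sum_{a=2}^K\frac{\Delta_a}{I(\mu_a,\mu_1)}.$$

An interactive algorithm has more freedom. It can spend part of a user's privacy budget to decide whether to keep exploring, so the number of pulls may depend on the rewards. At high privacy this freedom does not help.

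**Theorem 2.** *For all $m$, every uniformly efficient $\epsilon$-private interactive algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\operatorname{Regret}_T}{\log T}\ge c_\epsilon\sum_{a=2}^K\frac{\Delta_a}{J(\mu_a,\mu_1)},$$
*where $c_\epsilon=1$ if $\epsilon\le1/40$, and $c_\epsilon=(1-\theta)^2$ otherwise.*

## 4. An Algorithm for MAB with Private Sessions

The best design depends on the unknown means, so it has to be learned. Algorithm 1 keeps the optimistic rule of kl-UCB-CF (Gajane et al., 2018). It combines reports from different designs through a mixture likelihood ratio (Robbins, 1970), and chooses designs by the plug-in principle of Chernoff (1959). Write
$$D^+_\tau(x,y)=\min_{y\le q\le1}D_\tau(x,q).$$

> **Algorithm 1: UCB with private sessions (UCB-PS)**
>
> **Parameters:** a nonempty family $\mathcal T$ of designs, and $f(n)=\log n+3\log\log n$.
>
> **Initialization:** in session $a\le K$, play arm $a$ and test it with any design in $\mathcal T$.
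>
> **For** each session $n>K$:
> 1. For each arm $a$, let $\ell_a(q)$ be the log-likelihood of its reports under mean $q$, and let $\hat\mu_a$ maximize $\ell_a$ on $[0,1]$. Compute
> $$Z_a(q)=\log\int_0^1e^{\ell_a(r)-\ell_a(q)}dr,\qquad \mathrm{Index}_a=\max\{q\in[0,1]:Z_a(q)\le f(n)\}.$$
> 2. Let $\hat a$ be an arm of largest index, and $b$ an arm tested most often.
> 3. Choose $\tau\in\mathcal T$ maximizing $D_\tau^+(\hat\mu_{\hat a},\hat\mu_b)/k_\tau$.
> 4. Test $\hat a$ with $\tau$, and play $b$ in the remaining $m-k_\tau$ rounds.

The index is well defined because $Z_a(\hat\mu_a)\le0$. Each user releases a single randomized response, so the algorithm is $\epsilon$-private.

**Theorem 3.** *For all $\epsilon$ and $m$, UCB-PS with the family of all designs satisfies*
$$\limsup_{T\to\infty}\frac{\operatorname{Regret}_T}{\log T}\le\sum_{a=2}^K\frac{\Delta_a}{I(\mu_a,\mu_1)}.$$
*With the family of pools, the same bound holds with $J$ in place of $I$.*

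## 5. Pooled Feedback to Preserve Local Differential Privacy

Theorems 1 and 3 determine the optimal one-report regret through a maximum over exponentially many designs. Our main result is that the pools suffice.

**Theorem 4.** *If $\epsilon\le\log2$, then $I(x,y)=J(x,y)$ for all $m$ and all $0<x<y<1$.*

**Corollary 1.** *For $\epsilon\le\log 2$, UCB-PS with pools satisfies*
$$\lim_{T\to\infty}\frac{\operatorname{Regret}_T}{\log T}=\sum_{a=2}^K\frac{\Delta_a}{J(\mu_a,\mu_1)}.$$
*This constant is optimal among uniformly efficient $\epsilon$-private one-report algorithms. For $\epsilon\le1/40$, it is also optimal among interactive ones.*

The first step towards Theorem 4 is to show that one bit is enough. Kairouz et al. (2016, Theorem 5) prove this below a privacy threshold that depends on the two distributions, which gives no range of $\epsilon$ valid for all instances and session lengths. Kalinin and Steinberger (2025) obtain an explicit threshold for the Fisher information of a Gaussian mean. Ghazi et al. (2026) show that, for any $\epsilon$, some optimal mechanism applies randomized response to intervals of the likelihood ratio, and they find the intervals by dynamic programming. We give the sharp distribution-free condition under which two intervals suffice.

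**Theorem 5.** *Let $P,Q$ be positive distributions on $\{0,\dots,k\}$, labelled so that $Q/P$ is nondecreasing. If $\epsilon\le\log2$, every $\epsilon$-private mechanism $\mathcal M$ satisfies*
$$\mathrm{KL}(P\mathcal M,Q\mathcal M)\le\max_{1\le j\le k}d_\epsilon\big(P\{j,\dots,k\},\,Q\{j,\dots,k\}\big).$$
*For every $\epsilon>\log2$, there are $P,Q$ on three points for which ternary randomized response beats randomized response applied to any one-bit function.*

The second step (Lemma 2 below) is specific to bandits, where each pull has a cost. It shows that every threshold of a count carries at most as much information per pull as some OR or AND of at most as many rewards.

We can now measure the gain over separate randomization.

**Corollary 2.** *Let $x<y$, $s=\min\{y,1-x\}$ and $k_*=\min\{m,\max\{1,\lfloor1/(2s)\rfloor\}\}$. Then*
$$\max\Big\{1,\frac{(1-\theta^2)k_*}{e}\Big\}\le\frac{J(x,y)}{d_\epsilon(x,y)}\le\frac{8k_*}{1-\theta^2}.$$

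For $\epsilon\le\log2$ we have $1-\theta^2\ge8/9$. The gain on arm $a$ is therefore of order $\min\{m,1/\min(\mu_1,1-\mu_a)\}$. It comes from combining rewards before corrupting them: for rare clicks, a pool multiplies the signal by about $k$, and hence the information by about $k^2$, at the cost of only $k$ pulls.

## 6. Numerical Illustration

Let $\delta$ be the difference between the probabilities of a positive pool under $\mu_1$ and under $\mu_a$. By (2), a pool of size $k\le m$ divides the regret constant of arm $a$ by at least $(1-\theta^2)\,\delta^2/(k\Delta_a^2)$. The table evaluates this formula and involves no simulation. The first two pairs of means come from the experiments of Gajane et al. (2018).

| $\mu_1$ | $\mu_a$ | Pool | $\delta^2/(k\Delta_a^2)$, rounded down |
|---|---|---|---|
| 0.9 | 0.6 | AND of 2 | 1.12 |
| 0.9 | 0.8 | AND of 3 | 1.56 |
| 0.1 | 0.05 | OR of 7 | 2.76 |
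| 0.01 | 0.005 | OR of 68 | 25.0 |

## 7. Elements of Proofs

We write KL divergences as sums of the homogeneous function
$$\phi(p,q):=p\log\frac pq-p+q=(q-p)^2\int_0^1\frac{s\,ds}{p+s(q-p)}=\max_{r>0}\{p\log r-q(r-1)\}.\tag{3}$$
For $x\ne y$, put
$$\Gamma:=\max_{1\le k\le m}\frac{\max\{|(1-x)^k-(1-y)^k|,\ |x^k-y^k|\}}{\sqrt k}.$$
By (2),
$$2\theta^2\Gamma^2\le J(x,y)\le\frac{2\theta^2\Gamma^2}{1-\theta^2}.\tag{4}$$

### 7.1 Proof of Theorem 1

The case $Q'=Q$ of the next lemma is due to Ghazi et al. (2026, Corollary 3.2). We include a short proof because Theorem 3 needs the statement for all $Q'$.

**Lemma 1.** *Let $P,Q$ be as in Theorem 5 and let $\mathcal M$ be $\epsilon$-private, with $\epsilon$ arbitrary. There is a partition of $\{0,\dots,k\}$ into at least two intervals whose randomized response $\mathcal M'$ satisfies*
$$\mathrm{KL}(P\mathcal M',Q'\mathcal M')\ge\mathrm{KL}(P\mathcal M,Q\mathcal M)$$
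*for every $Q'$ that is stochastically at least as large as $Q$.*

*Proof.* We may assume that $D:=\mathrm{KL}(P\mathcal M,Q\mathcal M)>0$. Discard null outputs, and sort the others so that $r_z=P\mathcal M(z)/Q\mathcal M(z)$ is nonincreasing. Write
$$\mathcal M(z\mid s)=c_z(1+\gamma h_s(z)),\qquad c_z=\min_s\mathcal M(z\mid s),\qquad 0\le h_s\le1.$$
Lay intervals of lengths $c_z$ end to end on $[0,c)$, and view $r$ and $h_s$ as step functions there. For every $s$ we have $\int h_s=\beta:=(1-c)/\gamma>0$. By (3),
$$D=\sum_s\int_0^c(1+\gamma h_s(u))\,v_s(u)\,du,\qquad v_s(u)=P(s)\log r(u)-Q(s)(r(u)-1).$$
Each $v_s$ is unimodal. So the sum does not decrease when $h_s$ is replaced by the indicator of a suitable window $[t_s,t_s+\beta)\subset[0,c)$.

For $u\in[0,\beta)$, let $L(u)$ be the number of points of $u+\beta\mathbb Z$ in $[0,c)$. Exactly one of these points lies in each window, and $\int_0^\beta(L(u)+\gamma)\,du=c+\gamma\beta=1$. By averaging, some $u$ gives weights $r_1\ge\dots\ge r_L$ and a labelling of the inputs such that
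$$D\le\frac1{L+\gamma}\sum_{i=1}^L\big[(1+\gamma p_i)\log r_i-(1+\gamma q_i)(r_i-1)\big].\tag{5}$$
Here $p_i,q_i$ are the masses of label $i$ under $P,Q$.

Relabel each $s$ with the smallest $i$ maximizing $\log r_i-r_iQ(s)/P(s)$. This preserves (5) and makes the labels nondecreasing in $s$. Unused labels contribute nonpositive terms, so deleting them also preserves (5). At least two labels remain, since $D>0$.

Finally, replacing $Q$ by $Q'$ can only decrease $\sum_iq_ir_i$. The last expression in (3) then gives the claim. ∎

We now use the usual change of distribution. Fix $a\ge2$, put $x=\mu_a$, and define a second instance by raising $\mu_a$ to $y\in(\mu_1,1)$. Suppose that in every session, conditionally on the past and on the learner's randomness,
$$\mathrm{KL}(\text{session transcript})\le\rho\;\mathbb E[\text{pulls of }a\text{ in the session}].\tag{6}$$
Let $T$ be a multiple of $m$. The chain rule and data processing (as in Garivier et al., 2019) give
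$$\rho\,\mathbb E[N_a(T)]\ge d\Big(\frac{\mathbb E N_1(T)}T,\frac{\mathbb E'N_1(T)}T\Big)\ge\frac{\mathbb EN_1(T)}T\log\frac T{\mathbb E'N_1(T)}-\log2,$$
where $\mathbb E'$ refers to the second instance. By uniform efficiency, the right side is at least $(1-o(1))\log T$. Since $N_a$ is nondecreasing, it follows for general $T$ that
$$\liminf_{T\to\infty}\ \mathbb E[N_a(T)]/\log T\ge1/\rho.\tag{7}$$

In a one-report session, the number $k$ of pulls of $a$ is fixed in advance. Average the mechanism over the rewards of the other arms, and over the orderings of the rewards of $a$. This gives an $\epsilon$-private mechanism of a binomial count, which is the same under both instances. Lemma 1 yields (6) with $\rho=I(x,y)$. As $I$ is continuous, letting $y\downarrow\mu_1$ proves the theorem. ∎

### 7.2 Proof of Theorem 5

Let $V$ be the right side of the claimed inequality. By Lemma 1, it suffices to consider randomized response on $L$ intervals with masses $p_i,q_i$. Its divergence is
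$$D=\frac1{L+\gamma}\sum_i\psi_i,\qquad \psi_i=\phi(1+\gamma p_i,1+\gamma q_i)\le t_i:=\frac{\gamma^2(q_i-p_i)^2}2.$$
Assume $\gamma\le1$ and $D>0$. The case $L=2$ is immediate.

*Case $L\ge4$.* Let $\delta=\sum_i(q_i-p_i)_+$, which is attained by a threshold set. Then $\sum_it_i\le\gamma^2\delta^2$, and $V\ge2\theta^2\delta^2$ by (2). Hence
$$D\le\frac{(2+\gamma)^2}{2(4+\gamma)}V\le V.$$

*Case $L=3$.* One of the two end intervals, which we call interval 1, satisfies $|q_1-p_1|=|q_2-p_2|+|q_3-p_3|$. Thus $\psi_2+\psi_3\le t_1$. Put
$$\bar\psi=\phi\big(1+\gamma(1-p_1),1+\gamma(1-q_1)\big),\qquad v=d_\epsilon(p_1,q_1)\le V,$$
so that $\psi_1+\bar\psi=(2+\gamma)v$. With $\bar u=(p_1+2q_1)/3$, Jensen's inequality in (3) gives
$$t_1/\psi_1\le1+\gamma\bar u,\qquad t_1/\bar\psi\le1+\gamma(1-\bar u).$$
Adding these yields $t_1\le\psi_1\bar\psi/v$. Therefore
$$(3+\gamma)D\le\psi_1+t_1\le\frac{\psi_1(v+\bar\psi)}v\le\frac{(\psi_1+v+\bar\psi)^2}{4v}=\frac{(3+\gamma)^2}4\,v,$$
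and $D\le(3+\gamma)v/4\le V$.

*Sharpness.* Take $P=(\eta,1-\eta,0)$ and $Q=(0,1-\eta,\eta)$, and let $\eta\to0$. Ternary randomized response has divergence $\sim\gamma^2\eta^2/(3+\gamma)$. The best one-bit function gives $\sim\gamma^2\eta^2/(2+2\gamma)$. The former is larger when $\gamma>1$, and a small perturbation makes $P$ and $Q$ positive. ∎

### 7.3 Proofs of Theorem 4 and Corollary 2

The next lemma is proved in Appendix II. Set $\kappa=\sqrt{11/12}$.

**Lemma 2.** *Let $2\le j\le k-1$, $k\le m$ and $F(t)=\mathbb P(\mathrm{Bin}(k,t)\ge j)$. For all distinct $x,y\in(0,1)$,*
$$|F(y)-F(x)|\le\kappa\sqrt k\,\Gamma.$$
*If $\epsilon\le\log3$, then also $d_\epsilon(F(x),F(y))\le2\theta^2k\Gamma^2$.*

By Theorem 5, a design of size $k$ is no more informative than some threshold $j\in\{1,\dots,k\}$. The thresholds $j=1$ and $j=k$ are pools. The others have divergence at most $kJ(x,y)$, by Lemma 2 and (4). This proves Theorem 4. ∎

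For Corollary 2, let $\Delta=y-x$. One of the two pools of size $k_*$ has a gap of at least $k_*\Delta(1-s)^{k_*-1}\ge k_*\Delta/\sqrt e$. So $\Gamma^2\ge k_*\Delta^2/e$.

Conversely, the total variation distance between $k$ samples is at most $k\Delta$. By subadditivity of the squared Hellinger distance, its square is also at most $k\Delta^2(1/y+1/(1-x))$. Hence $\Gamma^2\le\Delta^2\min\{m,2/s\}\le8k_*\Delta^2$. The corollary follows from (2) and (4). ∎

### 7.4 Proof of Theorem 2

Keep $a,x,y$ as in Section 7.1. Let $P,Q$ be the product Bernoulli laws on $\{0,1\}^m$ with means $x,y$, and write $Ph$ for the expectation of $h$ under $P$.

Fix a session, its past and the learner's randomness. A transcript $z$ then determines the arms played, and in particular the number $k_z$ of pulls of $a$. Let $\Lambda_z(r)$ be the probability of $z$ when the successive pulls of $a$ return $r_1,r_2,\dots$ and the other rewards are random.

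We have $\sum_z\Lambda_z\equiv1$. Each $\Lambda_z$ depends only on $r_1,\dots,r_{k_z}$, and by privacy it varies by a factor of at most $e^\epsilon=g(1)/g(0)$. So we can write $\Lambda_z=c_z\,g(h_z)$, where $c_z\ge0$ and $h_z$ is a $[0,1]$-valued function of the first $k_z$ coordinates. Inequality (6) now reads
$$\sum_zc_z\Phi_{k_z}(h_z)\le0,\qquad\text{where}\quad \Phi_k(h):=\phi\big(g(Ph),g(Qh)\big)-\rho\,k\,g(Ph).\tag{8}$$

The total variation distance between $k$ samples is attained by a threshold, so Lemma 2 bounds it by $\sqrt k\,\Gamma$. Since $g\ge(1-\theta)/2$, every such function $h$ of $k$ coordinates satisfies
$$\phi\big(g(Ph),g(Qh)\big)\le\frac{\theta^2(Qh-Ph)^2}{1-\theta}\le\frac{kJ(x,y)}{2(1-\theta)}.\tag{9}$$
With $\rho=J(x,y)/(1-\theta)^2$, each term of (8) is therefore nonpositive.

With $\rho=J(x,y)$, individual terms can be positive. We cancel them with a linear functional, constructed in Appendix III.

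**Lemma 3.** *Let $\epsilon\le1/40$, let $x,y\in(0,1)$ be distinct, and let $\rho=J(x,y)$. There is a linear functional $w$ on the functions on $\{0,1\}^m$, with $w(1)=0$, such that $\Phi_k(h)\le w(h)$ for every $0\le k\le m$ and every $[0,1]$-valued function $h$ of the first $k$ coordinates.*

Since $\sum_zc_zh_z$ is constant, we get $\sum_zc_z\Phi_{k_z}(h_z)\le w(\sum_zc_zh_z)=0$, which is (8). For either choice of $\rho$, apply (7) and let $y\downarrow\mu_1$. ∎

## 8. Conclusion

Protecting whole sessions never increases the asymptotic regret over randomizing each reward separately, and it can reduce it by a factor of order $m$. The optimal one-report regret is known for every $\epsilon$. For $\epsilon\le\log2$, it is attained by a single randomized OR or AND per user.

Some questions remain. The threshold $\log2$ is sharp in Theorem 5, but we do not know the largest $\epsilon$ for which Theorem 4 holds. For interactive algorithms with $\epsilon>1/40$, our bounds differ by a factor of up to $(1-\theta)^{-2}$. Finally, the results use the independence of rewards within a session, and the best scheme for users with persistent individual tastes may be different.

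## Appendix I. Proof of Theorem 3

For $a\ge2$, put $I_a=\max_{\tau\in\mathcal T}D_\tau^+(\mu_a,\mu_1)/k_\tau$. For the family of all designs, Lemma 1 gives $I_a=I(\mu_a,\mu_1)$. For pools, the mean report is monotone in the mean reward, so $I_a=J(\mu_a,\mu_1)$. It remains to show that $\limsup\mathbb E[N_a(T)]/\log T\le1/I_a$.

**Concentration.** Draw in advance an i.i.d. sequence of reports for each pair $(a,\tau)$. Let $n_{a,\tau,i}(s)$ count the label $i$ among the first $s$ of them. For small $\eta>0$, set
$$W=\sum_{a,\tau,i}\ \sup_{s\ge0}\big(|n_{a,\tau,i}(s)-s\,p_{\tau,\mu_a}(i)|-\eta s\big).$$
Hoeffding's inequality, summed over $s$, shows that $W$ is integrable.

Let $s_{a,\tau}$ be the current number of tests of $a$ with $\tau$, and let $s_a=\sum_\tau s_{a,\tau}$. The functions $q\mapsto\log p_{\tau,q}(i)$ are bounded and Lipschitz. So there is a constant $C=C(\epsilon,m)$ such that, at all times and for every arm,
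$$\ell_a(r)-\ell_a(q)\ge\sum_\tau s_{a,\tau}D_\tau(\mu_a,q)-C(\eta s_a+W)\tag{10}$$
whenever $q,r\in[0,1]$ and $|r-\mu_a|\le\eta$.

The probability of a design's top interval is strictly increasing in the mean. Hence $D_\tau(x,y)>0$ for $x\ne y$, and $c:=\min_{a\ge2,\tau}D^+_\tau(\mu_a,\mu_1)>0$. Take $\eta\le c/(2C)$.

**Information collected on a suboptimal arm.** The process $e^{Z_1(\mu_1)}$ is a nonnegative martingale starting at 1. By Ville's inequality, its supremum exceeds $e^{f(n)}$ with probability at most $e^{-f(n)}$, which is summable. So there is an integrable $n_1\ge K$ such that $\mathrm{Index}_1\ge\mu_1$ in all sessions $n>n_1$.

If $a\ge2$ is tested in such a session, then $Z_a(q)\le f(n)$ for some $q\ge\mu_1$. Restrict the integral defining $Z_a(q)$ to $|r-\mu_a|\le\eta$ and apply (10). This gives
$$(1-C\eta/c)\sum_\tau s_{a,\tau}D_\tau^+(\mu_a,\mu_1)\le f(n)+CW+\log(1/\eta).$$
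Applying this to the last test of $a$ shows that, after any session $n>K$,
$$\sum_\tau s_{a,\tau}D_\tau^+(\mu_a,\mu_1)\le\frac{f(n)}{1-C\eta/c}+Y,\tag{11}$$
where $Y$ is integrable and does not depend on $n$.

In particular, $s_a\le(2f(n)+Y)/c$ for all $a\ge2$. Since $f(n)=o(n)$, there is an integrable $n_2\ge K$ such that $s_1>\max\{n/2,W/\eta\}$ at the start of every session $n>n_2$. In those sessions $b=1$.

**Choice of design.** For any arm with $s_a\ge\max\{1,W/\eta\}$, inequality (10) with $r=\mu_a$ and $q=\hat\mu_a$ gives $\min_\tau D_\tau(\mu_a,\hat\mu_a)\le2C\eta$. By compactness, $|\hat\mu_a-\mu_a|$ is then bounded by a deterministic quantity that tends to 0 with $\eta$.

The functions $D_\tau^+$ are continuous and finite in number. For small $\eta$, a design that is optimal at such estimates $(\hat\mu_a,\hat\mu_1)$ is thus optimal at $(\mu_a,\mu_1)$, and so has $k_\tau=D_\tau^+(\mu_a,\mu_1)/I_a$. With $n=\lceil T/m\rceil$, (11) gives
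$$N_a(T)\le m\Big(n_2+\frac W\eta+1\Big)+\frac1{I_a}\Big(\frac{f(n)}{1-C\eta/c}+Y\Big).$$
Take expectations, divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. ∎

## Appendix II. Proof of Lemma 2

Exchanging successes and failures replaces $j$ by $k+1-j$ and preserves both claims. So assume $2j-1\le k$. We compare $F$ with an OR of the possibly fractional size
$$r=\frac k{2j-1}\in[1,k/3].$$
Write $r=n+\lambda$ with $n=\lfloor r\rfloor$, and define
$$G(t)=-(1-\lambda)\frac{(1-t)^n}{\sqrt n}-\lambda\frac{(1-t)^{n+1}}{\sqrt{n+1}},\qquad \tilde r=n^{1-\lambda}(n+1)^\lambda.$$
Since $n+1\le k$, we have $|G(y)-G(x)|\le\Gamma$. The weighted AM–GM inequality gives $G'(t)\ge\sqrt{\tilde r}\,(1-t)^{r-1}$.

Let $s(t)\in[0,1]$ be $t(1-t)^{2r-1}$ divided by its maximum, which is reached at $t=1/(2r)$. We have $F'(t)=k\binom{k-1}{j-1}t^{j-1}(1-t)^{k-j}$ and $(2r-1)(2j-1)=2k-2j+1$. Hence
$$\frac{t(1-t)F'(t)^2}k=M\,s(t)^{2j-1},\qquad t(1-t)G'(t)^2\ge N\,s(t),\tag{12}$$
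where, with $\alpha=j-\frac12$ and $\beta=k-\alpha$,
$$M=k\binom{k-1}{j-1}^2\frac{\alpha^{2\alpha}\beta^{2\beta}}{k^{2k}},\qquad N=\frac{\tilde r}{2r}\Big(1-\frac1{2r}\Big)^{2r-1}.$$
The point is that $N$ exceeds $M$ by a fixed factor. The constant $1/(2e)$ that appears below is familiar from the sharp bound on Bernstein basis polynomials (Zeng, 1998).

**Bound on $M$.** For an integer $i\ge0$ and $z=i+\frac12$, let $\xi(z)=\log\big(\sqrt{2\pi}(z/e)^z/i!\big)$. Then $\xi(z)\to0$ as $z\to\infty$, and
$$\xi(z)-\xi(z+1)=\log\big(z+\tfrac12\big)-\int_z^{z+1}\log t\,dt=\sum_{l\ge1}\frac{(2z+1)^{-2l}}{2l(2l+1)}\le\frac1{24z(z+1)}.$$
Summing gives $\xi(z)\le1/(24z)$. Apply this to $(j-1)!$ and $(k-j)!$, and use Stirling's bound $(k-1)!\le\sqrt{2\pi/k}\,(k/e)^ke^{1/(12k)}$. As $\alpha\ge3/2$, $\beta\ge k/2$ and $k\ge3r$, we get
$$M\le\frac1{2\pi}\exp\Big(\frac1{6k}+\frac1{12\alpha}+\frac1{12\beta}\Big)\le\frac1{2\pi}\exp\Big(\frac1{18}+\frac1{9r}\Big).$$

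**Bound on $N$.** The series for the logarithm gives $(2r-1)\log(1-\frac1{2r})\ge-1+\frac1{4r}$. Also $\log(r/\tilde r)\le\frac1{8r}$. For $n\ge2$, this holds because the error in linearly interpolating $\log$ on $[n,n+1]$ is at most $1/(8n^2)$, and $n^2\ge r$. For $n=1$, the error is at most $\log2-1-\log\log2<1/16$. Therefore
$$N\ge\frac{e^{1/(8r)}}{2e},\qquad \frac MN\le\frac{e^{19/18}}\pi<0.915<\kappa^2.$$

**The first claim.** Put $R(t)=\sqrt{M/N}\,s(t)^{j-1}\le\kappa$. By (12),
$$F'\le\sqrt k\,R\,G'\le\kappa\sqrt k\,G'.\tag{13}$$
Integrating between $x$ and $y$ proves the claim.

**The second claim.** Apply the Cramér–Rao inequality to the indicator of $\{\mathrm{Bin}(k,t)\ge j\}$. Since $s\ge s^{j-1}\ge R/\kappa$, it gives
$$F(1-F)\ge\frac{t(1-t)F'^2}k=NR^2s\ge\frac{R^3}{2e\kappa}.$$
For $\epsilon\le\log3$ we have $\theta\le1/2$, so
$$\frac1{\omega(F)}\ge\frac34+F(1-F)\ge\frac34+\frac{R^3}{2e\kappa}\ge\kappa R.$$
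The last step holds because $\kappa R-R^3/(2e\kappa)$ increases on $[0,\kappa]$ to $\kappa^2(1-\frac1{2e})<\frac34$.

It follows from (13) that $F'\omega(F)\le\sqrt k\,G'/\kappa$. Using (1) and (13) again,
$$\begin{aligned}d_\epsilon(F(x),F(y))&=4\theta^2\int_x^y\big(F(t)-F(x)\big)\,\omega(F(t))\,F'(t)\,dt\\&\le4\theta^2k\int_x^y\big(G(t)-G(x)\big)G'(t)\,dt\ \le\ 2\theta^2k\Gamma^2.\qquad∎\end{aligned}$$

## Appendix III. Proof of Lemma 3

Here $\theta\le1/80$. Flipping all the bits if necessary, assume $x+y\le1$. Let $u=\min\{x,y\}$ and $v=\max\{x,y\}$. Let $H_k$ be the OR of the first $k$ coordinates, with $H_0=0$, and put
$$\delta_k=|QH_k-PH_k|=(1-u)^k-(1-v)^k,$$
$$\sigma_k=k(\delta_k-\delta_{k-1})=k\big(v(1-v)^{k-1}-u(1-u)^{k-1}\big).$$
Thus $\sigma_k$ is the difference between the probabilities of exactly one success under $v$ and under $u$. The sequence $A_k=\delta_k/k=\int_u^v(1-t)^{k-1}dt$ is decreasing and log-convex. In particular, $\sigma_k\le\delta_k$.

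Call $k\in\{1,\dots,m\}$ *critical* if $\delta_k>\kappa\sqrt k\,\Gamma$. Since $u+v\le1$, we have $v^k-u^k\le\delta_k$. So $\Gamma=\max_{k\le m}\delta_k/\sqrt k$, and a largest critical size $k_1$ exists.

**Step 1: every critical $k$ has $\sigma_k\ge\delta_k/5$.** This is clear for $k=1$. Suppose that $k\ge2$ and $\sigma_k<\delta_k/5$. Then
$$\frac{A_{k-1}}{A_k}=\frac{k-\sigma_k/\delta_k}{k-1}\ge\Big(1+\frac1{k-1}\Big)^{4/5}\ge\exp\Big(\frac{4/5}{k-1/2}\Big).$$
With $n=\lceil k/2\rceil$, log-convexity gives
$$\frac{k\Gamma^2}{\delta_k^2}\ge\frac{nA_n^2}{kA_k^2}\ge\frac nk\exp\Big(\frac45\cdot\frac{2(k-n)}{k-1/2}\Big)\ge\frac{e^{4/5}}2>\frac{12}{11}.$$
For odd $k$, the third inequality uses $\log(1+1/k)\ge1/(2k-1)$. So $k$ is not critical.

**Step 2: the functional.** Let $\mathbf e_t$ be the string with a single 1, in position $t$. Define
$$B_t=\tfrac12\big(\Phi_t(H_t)-\Phi_t(1-H_t)\big),\qquad w(h)=\sum_{t=1}^{k_1}(B_t-B_{t-1})\big(h(\mathbf e_t)-h(\mathbf 0)\big).$$
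Then $w(1)=0$. If $h$ depends on the first $k$ coordinates only, the terms with $t>k$ vanish. In particular, the case $k=0$ of the lemma holds, with both sides zero.

For $k\le k_1$ we have $w(H_k)=B_k=-w(1-H_k)$. Also, by the definition of $\rho=J(x,y)$,
$$\Phi_k(H_k)+\Phi_k(1-H_k)=d_\epsilon(PH_k,QH_k)-\rho k\le0.$$
Consequently,
$$\Phi_k(H)\le w(H)\qquad\text{for } H\in\{H_k,1-H_k\},\ k\le k_1.\tag{14}$$

We next bound the coefficients of $w$. Write $p_t=PH_t$, $q_t=QH_t$ and $\chi(z)=(2z-1)\omega(z)$. By (3),
$$B_t=-\theta\Big(\theta^2\delta_t^2X_t+\frac{\rho t}2(2p_t-1)\Big),\qquad X_t=2\int_0^1s\,\chi\big(p_t+s(q_t-p_t)\big)\,ds.$$
For $1\le t\le k_1$ we use three facts.

- On $[0,1]$, $|\chi|\le1.001$ and $|\chi'|\le2.001$.
- We have $0\le(t-1)(p_t-p_{t-1})=(t-1)x(1-x)^{t-1}\le1/e$, and likewise for $q_t$.
- The formula for $\sigma_t$ shows that $\sigma_{k_1}>0$ implies $\sigma_t>0$. Hence $0\le\delta_t^2-\delta_{t-1}^2\le2\delta_t^2/t\le2\Gamma^2$.

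Together with $\delta_{t-1}^2\le(t-1)\Gamma^2$ and $\theta^2\Gamma^2\le\rho/2$, these give
$$|B_t-B_{t-1}|\le\frac{\theta\rho}2\Big(2.002+\frac{2.001}e+1+\frac2e\Big)\le\frac94\theta\rho.\tag{15}$$

Now let $h$ be a $[0,1]$-valued function of the first $k\ge1$ coordinates, and put $p=Ph$ and $q=Qh$.

**Step 3: $k$ is not critical.** The OR and the AND have gaps of at most $\kappa\sqrt k\,\Gamma$. By Lemma 2, so do the other thresholds. Hence $|q-p|\le\kappa\sqrt k\,\Gamma$. By the first inequality in (9), and by (15),
$$\Phi_k(h)-w(h)\le\frac{\rho k}2\Big(\frac{11}{12(1-\theta)}-(1-\theta)+\frac92\theta\Big).$$
The bracket is increasing in $\theta$ and negative at $\theta=1/80$.

**Step 4: $k$ is critical.** Work on $\{0,1\}^k$. Since $\sigma_k>0$ and the likelihood ratio is monotone in the count, $Q-P$ has one sign at $\mathbf 0$ and the opposite sign everywhere else. Choose $H\in\{H_k,1-H_k\}$ with $(QH-PH)(q-p)\ge0$, and define $\zeta\ge0$ by
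$$\frac{\delta_k\zeta}5=\delta_k-|q-p|=\sum_r|P(r)-Q(r)|\,|h(r)-H(r)|.\tag{16}$$

The weight $|P-Q|$ equals $\delta_k$ at $\mathbf 0$. At each $\mathbf e_t$, it equals $\sigma_k/k\ge\delta_k/(5k)$. So (15) and (16) give
$$|w(h)-w(H)|\le\tfrac94\theta\rho k\zeta.\tag{17}$$

The ratio $|P-Q|/\max\{P,Q\}$ is at least $\delta_k$ at $\mathbf 0$ and at least $\sigma_k$ on strings with one success. From there it increases with the count. It is thus at least $\delta_k/5$ everywhere, and (16) gives
$$|p-PH|\le\zeta,\qquad|q-QH|\le\zeta.$$

Write $\phi(g(p),g(q))=\theta^2(q-p)^2\Psi(p,q)$, where
$$\Psi(p,q)=\int_0^1\frac{s\,ds}{g(p+s(q-p))}.$$
Then $\Psi\ge1/(1+\theta)$, and $\Psi$ is $2\theta/(1-\theta)^2$-Lipschitz in the maximum norm. By (16), $\delta_k^2-(q-p)^2\ge\delta_k^2\zeta/5$. Therefore
$$\Phi_k(H)-\Phi_k(h)\ge\theta^2\delta_k^2\zeta\Big(\frac1{5(1+\theta)}-\frac{2\theta}{(1-\theta)^2}\Big)-\theta\rho k\zeta.$$
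As $k$ is critical, (4) gives $\rho k\le2.2\,\theta^2\delta_k^2$. Combining this with (14) and (17),
$$w(h)-\Phi_k(h)\ge\theta^2\delta_k^2\zeta\Big(\frac1{5(1+\theta)}-\frac{2\theta}{(1-\theta)^2}-2.2\cdot\frac{13}4\,\theta\Big).$$
For $\theta\le1/80$, the bracket exceeds $0.197-0.026-0.090>0$. ∎
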